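# Approximation Schemes for Edge-Expansion Committees on One-Dimensional Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approval committee links two voters whenever they approve a common member. Bielous and Meir proposed choosing the committee whose voter graph has the largest edge-expansion. They showed that this is NP-hard even for one-dimensional preferences, where their approximation guarantee is linear in the number $n$ of voters. We give a polynomial-time approximation scheme for the whole voter-candidate-interval domain. It uses no extra seats, and a fully polynomial scheme is impossible unless P = NP. On the same domain, we give a quasi-polynomial-time approximation scheme for the spectral gap, which is the rate at which the voters approach consensus. For unrestricted preferences, neither objective can be approximated within $2^{\log^{1-\delta}n}$, even with that many times more seats, unless NP has quasi-polynomial-time algorithms.

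**Keywords:** computational social choice, approval-based committee voting, edge expansion, interval graphs, approximation schemes.

## 1 Introduction

An elected body can represent every voter and still divide the electorate into camps that share no representative. Dong et al. [9] measure this through a graph on the voters, in which two voters are adjacent if they approve a common committee member. Their objectives count adjacent pairs (PAIRS) and connected pairs (CONS). Both can be optimized in polynomial time on the voter-candidate-interval (VCI) domain, the standard model of approval along a left–right spectrum.

Bielous and Meir [5] observe that these objectives overlook fragile bridges. They propose maximizing the edge-expansion of the voter graph (CHGR), and relate it to the speed of opinion averaging. Their objective is harder to optimize: the problem is NP-hard already on voter-interval profiles, and their exact algorithms are exponential in the committee size. On candidate-interval profiles, they show that every connecting committee is an $n$-approximation, and that breaking ties by PAIRS can lose a linear factor. They suggest looking for better approximations.

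This leaves open whether a robustly connected committee can be found efficiently even when preferences are one-dimensional. We show that it can, to any fixed accuracy.

### 1.1 Related work

**Interlacing.** The closest work is [5]. To our knowledge, its factor $n$ is the best published polynomial-time guarantee for CHGR on VCI profiles. We use the reduction from VCI to candidate-interval profiles in [9]. Our voter types are an approximate version of the committee-relative types in [5]. Neoh et al. [17] extend PAIRS and CONS to participatory budgeting.

**Cuts and network design.** Bonsma et al. [6] compute uniform sparsest cuts in a given unit interval graph. Our graphs are arbitrary interval graphs, and we must choose among exponentially many of them. Work on maximizing the spectral gap [11, 14, 16] selects individual edges, whereas a candidate contributes a whole clique, and cliques overlap.

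**Techniques.** We borrow random shifting and small interfaces from [2, 4], and the distinction between near and far interactions from [12]. Lemma 9 uses the coding of Lipschitz functions from [13]. Our hardness proof adapts the Label Cover reduction of Chakrabarty et al. [8] for directed network design.

### 1.2 Our contribution

Let $\lambda(C)$ be the second smallest Laplacian eigenvalue of the voter graph of a committee $C$. There are $n$ voters, $m$ candidates and $k$ seats.

**Theorem 1.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds, in any VCI election, a size-$k$ committee whose CHGR score is at least $1-\varepsilon$ times the optimum.*

CHGR scores are fractions with numerator at most $n^2$ and denominator at most $n$. A running time polynomial in $1/\varepsilon$ would therefore solve the NP-hard problem of [5] exactly.

**Theorem 2.** *For every fixed $\varepsilon>0$, a deterministic algorithm finds, in any VCI election, a size-$k$ committee for which $\lambda$ is at least $1-\varepsilon$ times the optimum. It runs in time $2^{(\log n)^{O(1)}}\operatorname{poly}(m)$.*

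**Theorem 3.** *Fix $\delta\in(0,1)$ and put $\beta=2^{\log^{1-\delta}n}$. Suppose NP has no deterministic quasi-polynomial-time algorithms. Then no polynomial-time algorithm returns, for every unrestricted election, at most $\beta k$ candidates whose CHGR score is at least $1/\beta$ times the size-$k$ optimum. The same holds for $\lambda$. Both claims hold even when a connecting size-$k$ committee exists.*

Theorem 1 rests on three facts.

1. The expansion of an interval graph is certified, up to $1+\varepsilon$, by constantly many flow problems that do not depend on the committee.
2. Every committee can be split recursively so that, at each split, the ballots and constantly many members tell us which voters have similar neighborhoods.
3. The flow crossing a split can be summarized in $O_\varepsilon(\log n)$ bits, with errors that do not accumulate over the recursion.

## 2 Preliminaries

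**Committee graphs.** The voters form a set $N$. In the graph $G_C$, two voters are adjacent if they approve a common member of $C$. Let $\partial S$ be the set of edges leaving $S\subseteq N$. Then
$$\mathrm{CHGR}(C)=h(G_C)=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|}.$$
Put $\mathcal E(x)=\sum_{uv\in E(G_C)}(x_u-x_v)^2$. The *spectral gap* $\lambda(C)$ is the minimum of $\mathcal E(x)$ over unit vectors with sum zero. Testing a centered indicator vector gives $\lambda\le 2h$.

A committee is *connecting* if $G_C$ is connected, and *covering* if every voter approves a member. Only connecting committees have positive scores. Both scores are monotone, so it suffices to find a good committee of size at most $k$.

For a vector $y$ we write $y(X)=\sum_{v\in X}y(v)$. For $S,K\subseteq N$, let
$$\mu_S(K)=\min\{|K\cap S|,|K\setminus S|\}.$$

**Spatial preferences.** In a VCI election, voters and candidates are intervals on a line, and approval means intersection. Delete every candidate whose support is strictly contained in another support, and keep one candidate from each group with equal supports. This does not change either optimum. The remaining candidates can be ordered so that every ballot is an interval [9, Proposition 4.3], and such an order can be found in polynomial time [7].

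We may assume that no ballot is empty. We then choose coordinates as follows. Voter $v$ is an interval $(l_v,r_v)$, and the $2n$ endpoints are the integers $1,\dots,2n$. Candidates occupy distinct half-integers, and $v$ approves $c$ exactly when $l_v<c<r_v$. We assume that $n$ exceeds a constant depending on $\varepsilon$, since otherwise we can enumerate all committees.

**Gaps.** Add two dummy members at $-\frac12$ and $2n+\frac32$. A *gap* of $C$ is the interval $g$ between two consecutive members, and $|g|$ is its length. A voter *spans* a gap if she approves both its ends. A committee is covering exactly when no gap contains a whole voter interval.

For a covering committee, let $f_v$ and $e_v$ be the first and last members approved by $v$. Then
$$u\text{ is in the closed neighborhood of }v\iff r_u>f_v\ \text{ and }\ l_u<e_v. \tag{1}$$
The *spread* of $K\subseteq N$ is the number of voters that lie in some, but not all, closed neighborhoods of voters in $K$. By (1), it is at most the range of $f_v$ over $K$ plus the range of $e_v$ over $K$.

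**Example 1.** Suppose that many voters begin inside a gap $(c,c')$. A voter who approves $c$ and ends just after $c'$ is adjacent to all of them. One who ends just before $c'$ is adjacent to none. Thus nearly equal ballots can have very different neighborhoods, and the committee determines where this happens.

## 3 Structural Properties

Throughout this section $C$ is covering.

### 3.1 Voters with similar neighborhoods

The next lemma pays for all errors in our algorithms.

**Lemma 4 (Charging).** *Let $K_i\subseteq N$, and let $I_i$ be an interval contained in $[f_v,e_v]$ for every $v\in K_i$. Suppose that each pair $(v,t)$ lies in at most $c$ of the sets $K_i\times I_i$. Then for every $S$ and $x$,*
$$\sum_i|I_i|\,\mu_S(K_i)\le4c\,|\partial S|,\qquad \sum_i|I_i|\sum_{v\in K_i}(x_v-\bar x_i)^2\le4c\,\mathcal E(x),$$
*where $\bar x_i$ is the mean of $x$ on $K_i$.*

*Proof.* For almost every $t\in I_i$, the integer nearest to $t$ is an endpoint of a voter $u\notin K_i$. By (1), $u$ is adjacent to all of $K_i$. At least $\mu_S(K_i)$ of these edges cross the cut, and their energy is at least $\sum_{v\in K_i}(x_v-\bar x_i)^2$. Integrate over $t$ and sum over $i$. An edge is counted only near the four endpoints of its two voters, with weight at most $c$ at each. ∎

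**Lemma 5 (Rounding).** *Let $K_1,K_2,\dots$ be disjoint sets with spreads at most $s_1,s_2,\dots$. Obtain $S'$ from $S$ by independently including all of $K_i$ with probability $|S\cap K_i|/|K_i|$, and excluding all of it otherwise. Then*
$$\mathbb E|\partial S'|\le|\partial S|+\sum_i s_i\,\mu_S(K_i).$$

*Proof.* Round one set $K=K_i$ at a time. For $v\in K$, consider her neighbors outside $K$. Let $\gamma(v)$ be the number of them outside the current set minus the number inside it. No edge within $K$ is cut after rounding. The expected change on the other edges is
$$\frac1{|K|}\sum_{u\in K\setminus S,\ v\in K\cap S}(\gamma(u)-\gamma(v))\le s_i\,\mu_S(K).\qquad∎$$

### 3.2 Constantly many flows certify expansion

Sort the voters by left endpoint and divide them into $q$ consecutive groups, the $i$th containing the ranks in $((i-1)n/q,\,in/q]$. Do the same by right endpoint. A *tile* is the intersection of a left group and a right group. A *test* is a union $U$ of tiles with $0<|U|\le n/2$. Its *supply vector* is
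$$p_U=\mathbf 1_U-\frac{|U|}{n-|U|}\mathbf 1_{N\setminus U}.$$
There are at most $2^{q^2}$ tests. Each $p_U$ has sum zero and entries in $[-1,1]$. Hence every graph on $N$ satisfies $|\partial S|\ge h\cdot p_U(S)$ for all $S$. Interval graphs satisfy an approximate converse.

**Lemma 6 (Tests).** *For every $\varepsilon\in(0,\frac12)$ there is a $q$ with the following property. Let $G$ be an interval graph on $n\ge q$ vertices, represented with distinct endpoints. If $|\partial S|\ge\rho\,p_U(S)$ for every set $S$ and every test $U$, then $h(G)\ge(1-\varepsilon)\rho$.*

**Proof idea.** A small optimal side can be broken cheaply into pieces that each lie inside a test. A large one can be rearranged, at little cost, into a set that nearly coincides with a union of tiles. The proof is in Appendix A.

The graph $G_C$ is the intersection graph of the intervals $[f_v,e_v]$. At each member, list first the coinciding left ends in the order of $l_v$, and then the right ends in the order of $r_v$. This gives a representation with distinct endpoints and the same two orders as the ballots. Consequently, **the tests determined by the ballots work for every covering committee.**

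### 3.3 Split trees and voter types

Fix $\eta\le1/20$ with $1/\eta$ an integer.

A *block* is a tuple $Q=(a^-,a,b,b^+)$. Here $a\le b$ are non-dummy members, $a^-$ precedes $a$, and $b^+$ follows $b$. The block has *width* $w(Q)=b-a$, and its *flanks* are the gaps $(a^-,a)$ and $(b,b^+)$. Its voters are those whose intervals meet $[a,b]$. They are of four kinds:

- *left* voters span only the left flank;
- *right* voters span only the right flank;
- *through* voters span both flanks;
- *inner* voters span neither.

Splitting $Q$ at a gap $g=(c,c')\subseteq[a,b]$ produces the children $(a^-,a,c,c')$ and $(c,c',b,b^+)$. Another gap $g'$ is *heavy for $g$* if $|g'|$ exceeds $\eta$ times the length of the smallest interval containing $g\cup g'$. Let $H(g)$ be the set of gaps inside $[a,b]$ that are heavy for $g$. The split is *admissible* if both children have width at most $\frac34w(Q)$ and $|H(g)|\le40/\eta^2$.

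**Lemma 7.** *Every block of positive width has an admissible split.*

*Proof.* Write $w=w(Q)$ and $o=(a+b)/2$. Among the gaps meeting $[o-w/4,o+w/4]$, choose $g$ to maximize $|g|-\frac\eta2\operatorname{dist}(g,o)$. The widths of the children are as required. The maximum is nonnegative, so $\operatorname{dist}(g,o)\le2|g|/\eta$.

Let $g'$ be heavy for $g$, and let $t$ be the length of the smallest interval containing both. If $g'$ meets the middle interval, maximality gives $\eta t<|g'|\le|g|+\eta t/2$, so $t<2|g|/\eta$. Otherwise $t\ge w/4-2|g|/\eta$. In that case either $t\ge w/8$, or $t\le w\le16|g|/\eta$.

There are at most $32/\eta^2$ heavy gaps with $t\le16|g|/\eta$, since each is longer than $\eta|g|$. There are at most $8/\eta$ with $t\ge w/8$. ∎

A *split tree* starts from the block of all non-dummy members and makes admissible splits until each leaf is a single member. Its depth is $O(\log n)$.

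**Records.** The *record* of a split is the triple $(Q,g,H(g))$. There are $n^{O(1/\eta^2)}$ possible records, and a dynamic program can verify guessed records locally. We require that $H(g)$ consist of disjoint intervals, each contained in one child. If the left flank $g_0$ of $Q$ is an earlier split gap, we also require:

> The intervals of $H(g_0)$ contained in $[a,b]$ but not in $[a,c]$ are exactly those intervals that are heavy for $g_0$ among $g$ and the intervals of $H(g)$ contained in $[c',b]$.

We impose the mirror condition on the right flank. A gap in the right child that is heavy for $g_0$ is also heavy for $g$. Induction from the leaves therefore shows that a tree passing all these checks has correct records.

**Ownership.** An edge of $G_C$ is *owned* by the highest block whose split gap both its voters span. If there is no such block, the voters share exactly one member, and that leaf owns the edge. Thus $Q$ owns the pairs that span its split gap, or approve its single member, except for pairs that span a common flank. Let $E_Q$ be the set of edges owned by $Q$ and its descendants. In $E_Q$, every through voter of $Q$ is adjacent to exactly the inner voters of $Q$.

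**Reach.** Suppose $Q$ is split at $g=(c,c')$, and let $v$ be a left voter of the right child. We estimate $e_v$ by

- $b$, if $r_v>b$;
- the left end of the gap containing $r_v$, if that gap is in $H(g)$;
- $r_v$, otherwise.

The *right reach* $d(v)$ of $v$ at $g$ is this estimate minus $c$. It is determined by the record and is nondecreasing in $r_v$. In the first two cases the estimate is exact. In the third, the gap $g'$ containing $r_v$ satisfies $|g'|\le\eta(e_v-c+|g'|)$. Hence
$$e_v-c\le d(v)\le(1+2\eta)(e_v-c). \tag{2}$$
The *left reach* is defined symmetrically.

**Types.** A voter is *new* at $Q$ if she is an inner voter of $Q$ and spans its split gap. Every voter who approves at least two members is new at exactly one block. Her *scale* $L$ is the largest power of two not exceeding the larger of her two reaches there.

Two voters have the same *type* if they are new at the same block, lie in the same tile, have the same scale $L$, and their corresponding reaches lie in the same intervals $[i\eta L,(i+1)\eta L)$. A split creates at most $4q^2/\eta^2$ types of each scale.

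By (2), a type $K$ of scale $L$ has the following properties.

- **(T1)** Every $v\in K$ has $L/2\le e_v-f_v<4L$, and the intervals $[f_v,e_v]$ share an interval of length $L/2$.
- **(T2)** The values $e_v$ vary by at most $5\eta L$ over $K$, and so do the values $f_v$. Hence the spread of $K$ is at most $10\eta L$.

Since types are disjoint, Lemma 4 gives
$$\sum_K10\eta L_K\,\mu_S(K)=O(\eta)\,|\partial S|. \tag{3}$$

## 4 Information Diffusion

In the lazy DeGroot process of [5], opinions are multiplied in each round by $I-\mathcal L/(2(n-1))$, where $\mathcal L$ is the Laplacian of $G_C$. In the worst case, their Euclidean distance from consensus shrinks by the factor $1-\lambda(C)/(2(n-1))$ per round. Maximizing $\lambda$ therefore minimizes the relaxation time of the process. The relaxation time determines the mixing time up to a factor $O(\log n)$ [15].

In this section take $q=1$. We first show that it suffices to consider opinions that are constant on types.

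**Lemma 8.** *Let $\rho\le n$. Suppose $\mathcal E(x)\ge\rho\|x\|^2$ for every sum-zero vector $x$ that is constant on each type. Then $\rho\le(1+O(\sqrt\eta))\lambda(C)$.*

*Proof.* Let $x$ be a sum-zero unit eigenvector for $\lambda=\lambda(C)$. Obtain $\bar x$ by averaging $x$ on each type, and put $z=x-\bar x$. For a type $K$, let $s_K=10\eta L_K$, and let $m_K$ be the number of voters common to all its closed neighborhoods. By Lemma 4 and (T1),
$$R:=\sum_Ks_K\|z_K\|^2=O(\eta)\lambda.$$
The vector $z$ sums to zero on each type, and each voter of $K$ has at most $s_K$ neighbors besides the common ones. By Cauchy–Schwarz, every vector $u$ satisfies
$$\Big|\langle z,\mathcal Lu\rangle-\sum_Km_K\langle z_K,u_K\rangle\Big|\le\sqrt{2R\,\mathcal E(u)}.$$
Taking $u=x$ gives $\sum_Km_K\|z_K\|^2\le\lambda\|z\|^2+O(\sqrt\eta)\lambda$. Taking $u=\bar x$ gives
$$\mathcal E(\bar x)=\langle x-z,\mathcal L\bar x\rangle\le\lambda\|\bar x\|^2+\sqrt{2R\,\mathcal E(\bar x)},$$
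and hence $\mathcal E(\bar x)\le\lambda\|\bar x\|^2+O(\sqrt\eta)\lambda$.

Each type $K$ is a clique. If $K\ne N$, let $D\le n-|K|$ be the average number of neighbors that its voters have outside $K$. The centered indicator of $K$ gives
$$\rho\le \frac{Dn}{n-|K|}\le D+|K|\le m_K+s_K.$$
The bound $\rho\le m_K+s_K$ also holds if $K=N$. Therefore
$$\rho=\rho\|\bar x\|^2+\rho\|z\|^2\le\mathcal E(\bar x)+\sum_K(m_K+s_K)\|z_K\|^2\le(1+O(\sqrt\eta))\lambda.\qquad∎$$

*Proof of Theorem 2.* A connected graph has $n^{-2}\le\lambda\le n$. We try all powers $\rho$ of $1+\eta$ in $[n^{-2}/2,n]$.

Consider a split tree. Use one variable for each type and one for each voter without a type. Use an additional variable $s_Q$ for each block, with the root variable fixed at zero. Let $N_Q$ be the new voters of $Q$, or its inner voters if $Q$ is a leaf. Define the quadratic form
$$A_Q=\sum_{uv\text{ owned by }Q}(x_u-x_v)^2-\rho\sum_{v\in N_Q}x_v^2+4n\Big(s_Q-\sum_{P\text{ child of }Q}s_P-x(N_Q)\Big)^2.$$
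There are at most $4n$ blocks, so $\sum_QA_Q\ge\mathcal E(x)-\rho\|x\|^2+x(N)^2$. This is nonnegative whenever $\rho\le\lambda(C)$.

Let the *bag* of $Q$ contain the variables of $A_Q$ and all types created at its ancestors. These bags form a tree decomposition. The bags of $Q$ and its parent share $O_\eta(\log^2n)$ variables.

A positive semidefinite form that is a sum of forms on the bags of a tree decomposition is also a sum of positive semidefinite forms $B_Q$ on those bags [1]. Let $T_Q$ be the sum of $A_P-B_P$ over the subtree of $Q$. It equals minus the sum over all other blocks, so it involves only the variables shared with the parent. Moreover,
$$A_Q+\sum_{P\text{ child of }Q}T_P-T_Q\succeq0,\qquad T_{\rm root}=0. \tag{4}$$
The entries of each $B_Q$ are bounded by the trace of $\sum A_Q$, so all entries of $T_Q$ are polynomially bounded. For any inverse polynomial $\zeta$, rounding them to an inverse-polynomial grid preserves (4) with $-\zeta I$ on the right.

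A state consists of a block, the records of all its ancestors, and a rounded matrix $T_Q$. There are $2^{(\log n)^{O(1)}}$ states. A transition checks admissibility, coverage, the records, and the relaxed inequality (4). Dynamic programming finds a valid tree with the fewest leaves. By the above, one with at most $k$ leaves exists whenever $\rho$ is at most the optimum.

Conversely, sum the relaxed inequalities over a valid tree. For a sum-zero $x$ that is constant on types, set $s_Q$ to be the sum of $x$ over the inner voters of $Q$. This gives $\mathcal E(x)\ge(\rho-\operatorname{poly}(n)\zeta)\|x\|^2$. Choose $\zeta$ so that the loss is at most $\eta\rho$. Lemma 8, with $\eta$ a small multiple of $\varepsilon^2$, completes the proof. ∎

## 5 Complexity

### 5.1 General hardness

Extra seats overcome the hardness of connectivity. The function "$n$ minus the number of components" is submodular in the committee. Hence, if $k$ candidates can connect the voters, the greedy algorithm does so with $O(k\log n)$ candidates [19]. Theorem 3 shows that expansion behaves differently.

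**Reduction overview.** Two large camps communicate through link voters. A link voter carries substantial flow only if two consistent labels of a Label Cover instance are both elected. A small committee with high expansion therefore yields a good labeling. The proof is in Appendix B.

### 5.2 Summarizing the flow across a split

We now prove Theorem 1. Take $q$ from Lemma 6, and let $\eta$ be a sufficiently small multiple of $\varepsilon$. All constants in terms $O(\eta)$ are absolute.

**Ports.** Suppose a block is split at $g=(c,c')$. The *right port* of $g$ is the set of left voters of the right child. Its *spine* consists of that child and its successive left children. Left ports are symmetric. We describe only right ports, and impose every mirror condition as well.

The *level* of a voter in the port is the largest power of two $D\le d(v)$. She is *far* if her scale is at least $D/\eta$. We partition the port into *classes*. At each level, the far voters form one class, and the others are grouped by type. Order the nonempty classes as $K_1,\dots,K_J$, with levels $D_1\le\dots\le D_J$. We write $K_{\le j}$, $K_{\ge j}$ and $K_{>j}$ for the corresponding unions.

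We need two facts about ports.

**(P1)** *The classes are determined by the records of the last $\kappa=O(\log(1/\eta))$ distinct left flanks on the path from the root to the right child. Each level has at most $\tau$ classes, where $\tau$ depends only on $\eta$ and $q$.*

To see this, list those flanks upwards as $g=g_0,g_1,\dots$, and let $P_i$ be the block split at $g_i$. Every voter in the port is new at some $P_i$. At level $D$ we have $w(P_i)\ge(4/3)^iw(P_0)\ge(4/3)^iD$. By admissibility, a voter spanning $g_0$ and $g_{i+1}$ has $e_v-f_v\ge w(P_i)/4$.

A voter who is not far has $e_v-f_v<4D/\eta$ by (T1). She is therefore new at one of the first $O(\log(1/\eta))$ blocks $P_i$. By (2) and (T1), her scale lies between $D/8$ and $D/\eta$. This proves (P1).

**(P2)** *For each voter $v$ and each $t>0$, only $O(1)$ right ports contain $v$ and satisfy $t\le e_v-c\le2t$.*

Indeed, the right ports containing $v$ occur along the path to the leaf $e_v$. From one to the next, admissibility reduces the distance from $e_v$ to the right end of the split gap by a factor of at least $4/3$. The left end of each such gap is at or beyond the right end of the preceding one. Hence $e_v-c$ shrinks by a factor $4/3$ every two steps.

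**Targets.** Put $\theta=\eta/\tau$. A list of *targets* for a port consists of numbers $t_j,t'_j$ for $j<J$, with $t'_0=0$, such that

- $t_j$ is a multiple of $\theta D_j|K_j|$, and $|t_j|\le3D_j|K_j|$;
- $t'_j$ is a multiple of $\theta D_j|K_{>j}|$, and $|t'_j-t'_{j-1}|\le4D_j|K_{\ge j}|$.

The number of lists is at most
$$\prod_{j<J}\frac7\theta\cdot\frac{9|K_{\ge j}|}{\theta|K_{>j}|}\le n\Big(\frac{63}{\theta^2}\Big)^J.$$
The ratios of class sizes telescope, and $J=O(\tau\log n)$. So this number is polynomial.

**Profiles.** Through voters are interchangeable within a block, so we record only the sorted sequence of their outflows. The same voter may be a through voter at every depth. We therefore need precision $O(1/\log n)$, which the next lemma provides at polynomial cost.

**Lemma 9.** *For $\delta\in(0,1)$, one can list $\operatorname{poly}(n)2^{O(1/\delta)}$ functions, in time polynomial in that number, with the following property. For every nonincreasing sequence in $[-1,1]$ of length $s\le n$, with partial sums $Y(t)$, some listed function $\varphi$ satisfies $|\varphi(t)-Y(t)|\le\delta t$ for $0\le t\le s$.*

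*Proof.* Extend the sequence $y_1,y_2,\dots$ by repeating its last term, and interpolate $Y$ linearly. For $j\le\lceil\log_2 n\rceil+1$, record $k_j=\lceil y_{2^j}/\delta\rceil$. These integers are nonincreasing, so there are $2^{O(\log n+1/\delta)}$ possibilities.

Put $m_j=k_j-k_{j+1}+1$. On $[2^j,2^{j+1}]$, the function $Y(t)-\delta k_jt$ is $\delta m_j$-Lipschitz. Record its values at $m_j+1$ equally spaced points, including both ends, rounded to multiples of $\delta2^j$. Each value has $O(1)$ possibilities given the preceding ones, and $\sum_jm_j=O(\log n+1/\delta)$. The recorded data determine $Y(t)$ within $2\delta t$. Run the construction with $\delta/2$ in place of $\delta$. ∎

Set $\delta=\eta/\log n$. For a block $Q$, let $\Theta_Q$ be its through voters, let $s=|\Theta_Q|$, and put
$$\operatorname{err}_Q(t)=\delta\,(b^+-a^-)\min\{t,s-t\}.$$
Consider a vector on $\Theta_Q$ with entries of absolute value at most $b^+-a^-$. Apply Lemma 9 to the normalized vector and to its negative, each sorted, and record its total exactly. This yields a *profile* $\varphi$ that is within $\operatorname{err}_Q(t)$ of the sum of the $t$ largest entries, for every $t$. The first function handles $t\le s/2$. The second function and the total handle $t>s/2$.

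### 5.3 The dynamic program

Fix a positive fraction $\rho$ with numerator at most $n^2$ and denominator at most $n$. For a test $U$, all totals recorded exactly below have absolute value $O(n^2)$ and are multiples of one fixed number: the reciprocal of $n-|U|$ times the denominator of $\rho$.

Let $Q$ lie on the spine of a right port. Its *current level* is the highest level among its left voters. Classes of smaller level are *closed* at $Q$. Reach is monotone in $r_v$, so every voter of a closed class is a left voter of $Q$.

**States.** A state contains a block $Q$ and the records of its last $\kappa$ distinct flanks on each side, excluding the dummy flanks. For each test $U$, it also contains:

1. the targets of its two ports;
2. for each port, one exact total for all closed classes together, and one for each class of the current level;
3. a profile $\varphi$.

We discard states that violate the bound $\tau$ in (P1). There are polynomially many states.

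A vector $y$ on the voters of $Q$ *fits* the state, for the test $U$, if the following conditions hold.

- **(F1)** It equals $\rho p_U$ on inner voters, and $|y(v)|\le d(v)$ on left and right voters.
- **(F2)** It has the totals in item 2. For a class of the current level, only voters that are left voters of $Q$ are counted (right voters, for a left port).
- **(F3)** Every closed class $K_j$ satisfies
$$|y(K_j)-t_j|\le\theta D_j|K_j|,\qquad|y(K_{\le j})-t'_j|\le\theta D_j|K_{>j}|.$$

Vectors are extended by zero outside the block.

**Transitions.** A transition joins a state of $Q$ to states of its two children. It checks admissibility and the records, and checks that the split gap contains no whole voter interval. The children inherit their lists of records in the natural way, and targets remain unchanged along each spine.

For each test, the transition also requires a flow with capacity one on the edges owned by $Q$, together with fitting vectors $y_Q$ for $Q$ and $\hat y_P$ for each child $P$, such that
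$$y_Q=\sum_P\hat y_P+\text{(net outflow of the flow)}, \tag{5}$$
$$y_Q(\text{first }t\text{ voters of }\Theta_Q)\ge\varphi_Q(t)-\operatorname{err}_Q(t)\quad\text{for all }t, \tag{6}$$
$$\hat y_P(T)\le\varphi_P(|T|)+\operatorname{err}_P(|T|)\quad\text{for all }T\subseteq\Theta_P. \tag{7}$$
In (6), "first" refers to a fixed order of the voters. A leaf must satisfy (5) and (6) with no children. At the root, the flanks end at the dummies and must contain no whole voter interval.

For each test these conditions form a linear program, and (7) can be separated by sorting. Processing blocks by increasing width, we find in polynomial time a *derivation*, meaning a tree of valid transitions, with the fewest leaves.

**Lemma 10 (Completeness).** *If a committee $C$ has $\mathrm{CHGR}(C)=\rho>0$, then there is a derivation with leaves $C$.*

*Proof.* Take a split tree of $C$, which exists by Lemma 7. Fix a test $U$. Since $|\partial S|\ge\rho p_U(S)$ for all $S$, the max-flow min-cut theorem gives a flow with unit capacities and net outflow $\rho p_U$. By integrality, we may take its values on the required grid. Let $y_Q$ be its net outflow on $E_Q$.

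In $E_Q$, every neighbor of a left voter $v$ has its left endpoint in $(a^-,e_v)$. Thus $|y_Q(v)|\le d(v)$ by (2), and (F1) holds. Similarly, through voters have outflows of absolute value at most $b^+-a^-$. Record the true totals and a profile of the true outflows.

The outflow of a left voter is the same in all blocks of the spine in which she is a left voter. Round the totals on $K_j$ and $K_{\le j}$ at the top of the spine to the nearest permitted multiples. Since $|y(K_j)|\le2D_j|K_j|$, these numbers form a list of targets, and (F3) holds.

The true vectors satisfy (5) and (7). To obtain (6) in the transition at $Q$, permute $\Theta_Q$ so that $y_Q$ is nonincreasing on it. Apply the same permutation to the local flow and to both children's vectors. The owned edges are invariant under this permutation. The voters of $\Theta_Q$ are through voters of both children, so the other conditions are preserved. ∎

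**Lemma 11 (Soundness).** *The leaves of any derivation form a covering committee satisfying*
$$\rho\,p_U(S)\le(1+O(\eta))\,|\partial S|$$
*for every set $S$ and every test $U$.*

*Proof.* The checks ensure that the committee is covering and that the derivation is a split tree with correct records. Fix $U$.

Each non-root block has two fitting vectors: $y_Q$ from its own transition, and $\hat y_Q$ from its parent's. At the root put $\hat y_Q=y_Q$. Let $B_Q$ be the set of left and right voters of $Q$, and define
$$\Delta_Q(S)=(\hat y_Q-y_Q)(S\cap B_Q)+2\operatorname{err}_Q(|S\cap\Theta_Q|).$$

**Step 1: combining the transitions.** We claim that, for all $S$,
$$\hat y_Q(S)\le|E_Q\cap\partial S|+\sum_{P\text{ in the subtree of }Q}\Delta_P(S). \tag{8}$$
By induction and (5), the same inequality holds with $y_Q$ on the left and without the term $\Delta_Q$.

Its right side is invariant under permutations of $\Theta_Q$. Indeed, these voters have identical neighborhoods in $E_Q$, and they are through voters of every descendant. We may therefore apply that inequality with $S\cap\Theta_Q$ replaced by the first $|S\cap\Theta_Q|$ voters of $\Theta_Q$. Conditions (6) and (7) then give (8), since $y_Q$ and $\hat y_Q$ agree on inner voters.

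At the root all voters are inner, so
$$\rho\,p_U(S)\le|\partial S|+\sum_Q\Delta_Q(S). \tag{9}$$

**Step 2: through voters.** Apply Lemma 4 to the pairs $(\Theta_Q,[a^-,b^+])$. A point lies in only $O(1)$ of these intervals at each depth. The terms $\operatorname{err}_Q$ therefore total $O(\delta\log n)|\partial S|=O(\eta)|\partial S|$.

**Step 3: one port.** Fix a right port. For a voter $v$ in it, let $\xi(v)$ be the sum of $\hat y_Q(v)-y_Q(v)$ over the blocks of its spine in which $v$ is a left voter. The remaining terms of (9) are the values $\xi(S)$, summed over all ports.

Let $P$ be the left child of $Q$. A left voter of $P$ is not a voter of the other child, and has no edge owned by $Q$. Hence $y_Q(v)=\hat y_P(v)$ by (5). The sum defining $\xi(v)$ therefore telescopes, and (F1) gives
$$|\xi(v)|\le4D_j\qquad(v\in K_j).$$

A class $K_j$ is closed on an initial part of the spine. On that part, the sums over $K_j$ and over $K_{\le j}$ telescope to differences between two vectors satisfying (F3) with the same targets. Each later block contributes zero to both sums, by (F2). Consequently,
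$$|\xi(K_j)|\le2\theta D_j|K_j|,\qquad|\xi(K_{\le j})|\le2\theta D_j|K_{>j}|,\qquad\xi(K_{\le J})=0.$$

Assume for now that $S$ splits no type. Then it can split only far classes. Let $x_j$ and $z_j$ be the fractions of $K_j$ and $K_{\ge j}$ that lie in $S$. We have
$$|\xi(S\cap K_j)-x_j\xi(K_j)|\le8D_j\mu_S(K_j).$$
Summation by parts gives
$$\sum_jx_j\xi(K_j)=\sum_j(x_j-z_j)\,\xi(K_j)+\sum_{j<J}(z_j-z_{j+1})\,\xi(K_{\le j}).$$
Here $x_J=z_J$, and for $j<J$,
$$|K_j|\,|x_j-z_j|=|K_{>j}|\,|z_j-z_{j+1}|\le\mu_S(K_{\ge j}).$$
It follows that
$$|\xi(S)|\le8\sum_{K_j\text{ far}}D_j\,\mu_S(K_j)+4\theta\sum_jD_j\,\mu_S(K_{\ge j}). \tag{10}$$

**Step 4: all ports.** Let $c$ be the left end of the port's gap.

A far voter of level $D$ has $e_v-f_v\ge D/(2\eta)$ and $D/2\le e_v-c<2D$. So $[f_v,e_v]$ contains
$$[\,c-D/(4\eta),\ c-D/(8\eta)\,].$$
Associate this interval with the far class. For each point $t$ in it, $e_v-c=\Theta(\eta(e_v-t))$. By (P2), each pair $(v,t)$ is used by $O(1)$ ports. Lemma 4 bounds the first term of (10), summed over all ports, by $O(\eta)|\partial S|$.

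With $K_{\ge j}$ associate the interval $[c+D_j/4,\ c+D_j/2]$. By (2), it lies in $[f_v,e_v]$ for each $v\in K_{\ge j}$, and its points satisfy $e_v-t=\Theta(e_v-c)$. By (P1) and (P2), each pair $(v,t)$ is used $O(\tau)$ times. Lemma 4 bounds the second term, summed over all ports, by $O(\theta\tau)|\partial S|=O(\eta)|\partial S|$.

This proves the lemma for sets that split no type.

**Step 5: arbitrary sets.** Round an arbitrary $S$ on the types as in Lemma 5. Every type lies in a tile, so $\mathbb E\,p_U(S')=p_U(S)$. By (T2) and (3), $\mathbb E|\partial S'|\le(1+O(\eta))|\partial S|$. Apply the bound just proved to $S'$ and take expectations. ∎

*Proof of Theorem 1.* Run the dynamic program for every permitted fraction $\rho$. Take the largest $\rho$ having a derivation with at most $k$ leaves, and fill any remaining seats arbitrarily. If there is no such $\rho$, Lemma 10 shows that the optimum is zero. Otherwise $\rho$ is at least the optimum, again by Lemma 10. Lemmas 11 and 6 show that the returned committee has score at least $(1-\varepsilon)\rho/(1+O(\eta))$. Rescaling $\varepsilon$ proves the theorem. ∎

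## 6 Discussion

On one-dimensional preferences, replacing connectivity by expansion costs only an arbitrarily small loss in accuracy. On unrestricted preferences, the two goals differ sharply: logarithmically more seats suffice for connectivity, whereas the much larger allowance in Theorem 3 does not suffice for expansion.

Lemma 6 also applies to evaluation. It approximates the edge-expansion of any interval graph within $1+\varepsilon$ by a constant number of parametric minimum-cut computations.

Our schemes establish approximability and are not practical as stated, since their exponents grow very quickly with $1/\varepsilon$. We do not know whether Theorem 1 holds with running time $f(\varepsilon)\operatorname{poly}(n,m)$. For the spectral gap we obtain only quasi-polynomial time. Theorem 2 also controls the mixing time itself only within a logarithmic factor.

## Appendix A. Proof of Lemma 6

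Let the endpoints be $1,\dots,2n$. If we regard all half-integers as members, $G$ is a committee graph, so Lemmas 4 and 5 apply. Write $h=h(G)$, and choose a nonempty $S$ with $|S|\le n/2$ and $|\partial S|=h|S|$. We take $q$ to be a large multiple of $8$.

### A.1 Small sides

Suppose $|S|\le\varepsilon n/24$. Divide the left groups into eight consecutive parts with $q/8$ groups each. Every part contains at least $n/12$ voters outside $S$. In part $i$, choose such a voter $w_i$ with the fewest neighbors in $S$. The set $X\subseteq S$ of all these neighbors has size at most $12|\partial S|/n$.

No interval of $S\setminus X$ contains a point $l_{w_i}$. These points therefore divide $S\setminus X$ into mutually nonadjacent pieces, each lying in at most two parts. Add the members of $X$ as singleton pieces.

Every piece $P$ is contained in a test, so $|\partial P|\ge\rho|P|$. Summing over the pieces gives
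$$\rho|S|\le|\partial S|+2|X||S|\le(1+\varepsilon)h|S|.$$

### A.2 Large sides

Suppose $|S|>\varepsilon n/24$. Let $\alpha$ be a small multiple of $\varepsilon^2$ with $1/\alpha$ an integer. Put $B=\alpha^{-3}$ and $T=6B/\alpha^2$. We refer to $S$ and its complement as the two *colors*.

**Zones.** Choose $i\in\{1,\dots,T\}$ uniformly, and put $\sigma=2^i\lfloor\alpha^3n/2^T\rfloor$. Divide the positions into *zones* of $\sigma$ consecutive integers, using a uniformly random shift. A voter is

- *local* if her endpoints lie in one zone;
- *long* if their zone indices differ by at least $B$;
- *stray* otherwise.

Put $\ell(v)=r_v-l_v$, and let $\deg_\times(v)$ be the number of neighbors of $v$ with the other color. A voter who is not long has $\ell(v)<B\sigma$. By summing a geometric series,
$$\mathbb E\Big[\frac{\ell(v)}\sigma\,\mathbf 1_{\ell(v)<B\sigma}\Big]\le\frac{2B}T=\frac{\alpha^2}3.$$
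This expectation also bounds the probability that $v$ is stray. Since $\sum_v\deg_\times(v)\le hn$, Markov's inequality lets us fix zones with at most $\alpha^2n$ stray voters and
$$\sum_{v\text{ not long}}\deg_\times(v)\,\ell(v)\le\alpha^2\sigma hn.$$

The *load* of a voter $w$ is the sum of $\ell(v)$ over her neighbors $v$ that have the other color and are not long. A local voter is *good* if $\deg_\times(w)\le h/\alpha$ and her load is at most $\alpha\sigma h$. At most $2\alpha n$ local voters are not good.

A zone is *mixed* if it has good voters of both colors. Say that a voter *crosses* a zone if her endpoints lie in zones on opposite sides of it. She is then adjacent to all its local voters. Hence at most $2h/\alpha$ voters cross any mixed zone.

A mixed zone is *busy* if more than $\alpha h$ long voters have an endpoint in it. Consider $B$ consecutive zones, and the first and last mixed zones among them. A long voter has at most one endpoint in these $B$ zones. If it lies strictly between those two mixed zones, she crosses one of them. So at most $2+4/\alpha^2$ of the $B$ zones are busy. Since $\sigma\le\alpha^3n$, the busy zones contain $O(\alpha n)$ local voters in total.

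**Recoloring a zone.** Let $Z$ be mixed and not busy, and choose a color. Let $w,w'$ be the good voters of that color in $Z$ with the smallest and largest left endpoints. Put $I=[l_w,l_{w'}]$. Let $R$ be the set of local voters of the other color that meet $I$, and recolor $R$.

Consider a newly cut edge $uv$ with $v\in R$, where $u$ does not cross $Z$. There are three cases.

- *The voter $u$ is long.* Then she has an endpoint in $Z$. There are at most $\alpha h\sigma$ such edges.
- *She is not long and misses $I$.* Then $v$ contains an end of $I$, and $u$ has an endpoint inside $v$. Charge the edge to the term $\ell(v)$ in the load of $w$ or $w'$.
- *She is not long and meets $I$.* As she was not recolored, she is not local. So she contains an end of $I$, and $v$ has an endpoint inside $u$. Charge the edge to the term $\ell(u)$ in one of those loads.

The last two cases account for at most $2\alpha\sigma h$ edges.

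Let $\gamma_Z$ be the number of voters outside $S$ that cross $Z$, minus the number inside $S$ that cross it. If the recoloring changes $|S|$ by $\Delta$, then it increases the cut by at most
$$\gamma_Z\Delta+3\alpha\sigma h.$$
One choice of color has $\Delta\ge0$ and the other has $\Delta\le0$. Randomize between them so that $\mathbb E\Delta=0$.

Do this independently in all mixed zones that are not busy. Local voters in different zones are nonadjacent, so the effects add. The expected increase in the cut is $O(\alpha hn)$.

**Rounding long voters.** Group the long voters by the zones of their two endpoints. Each group has at most $\sigma$ voters, spread at most $2\sigma$, and a common interval of length at least $(B-1)\sigma$. Round these groups as in Lemma 5. By Lemma 4, this adds $O(|\partial S|/B)$ to the expected cut.

Let $S'$ be the resulting set. Then $\mathbb E|S'|=|S|$ and $\operatorname{Var}|S'|\le\sigma n$. Hence
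$$\mathbb E|\partial S'|\le h|S|+O(\alpha hn),\qquad\mathbb E\big||S'|-|S|\big|\le\alpha n. \tag{11}$$

**Passing to tiles.** Disregard the stray voters, the local voters who are not good, and the local voters in busy zones. There are $O(\alpha n)$ such voters.

In a recolored zone, a good voter now has the chosen color exactly when she meets $I$. In a zone that is not mixed, all good voters have one color. Thus the color of every remaining voter is determined by comparing her endpoints with $O(2^T/\alpha^3)$ thresholds: the zone boundaries and the ends of the intervals $I$.

Each threshold splits at most one left group and one right group. For sufficiently large $q$, the split groups contain $O(\alpha n)$ voters. So $S'$ differs from a union of tiles in only $O(\alpha n)$ voters.

Apply the hypothesis to that union and $S'$, or to their complements if the union has more than $n/2$ voters. We obtain
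$$|\partial S'|\ge\rho\big(\min\{|S'|,n-|S'|\}-O(\alpha n)\big),$$
which is trivial if the relevant union is empty. Taking expectations and using (11) gives
$$h\,(|S|+O(\alpha n))\ge\rho\,(|S|-O(\alpha n)).$$
Since $|S|>\varepsilon n/24$, our choice of $\alpha$ gives $h\ge(1-\varepsilon)\rho$. ∎

## Appendix B. Proof of Theorem 3

We use the following form of Label Cover [3, 10, 18]. For every $r\ge1$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(r)}$ into a biregular bipartite graph $(X,Y,E)$ with maps $\pi_e:\Sigma\to\Sigma'$. Labels $a$ at $x$ and $b$ at $y$ satisfy $e=xy$ if $\pi_e(a)=b$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $s=2^{-\Omega(r)}$ of the edges.

Take $|Y|$ copies of $X$ and $|X|$ copies of $Y$, and reproduce the instance between every pair of copies. This preserves both guarantees. We may therefore assume that $|X|=|Y|=p$ and that all degrees equal $\Delta$.

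**Construction.** Put
$$R=|E||\Sigma|,\qquad W=(R+1)^2,\qquad F=|E|W,\qquad n_0=2pW+R,\qquad Z=n_0F.$$
The voters are:

- two *camps* $P_X,P_Y$ of $Z$ voters each, with fixed subsets $T_X,T_Y$ of size $\Delta$;
- a group $B_u$ of $W$ voters for each $u\in X\cup Y$;
- a *link voter* $z_{e,a}$ for each $e\in E$ and $a\in\Sigma$.

There are $2p+3$ *base candidates*, with the following supports:

- $P_X$ and $P_Y$;
- $B_x\cup T_X$ for each $x\in X$, and $B_y\cup T_Y$ for each $y\in Y$;
- all link voters together with one fixed voter $o\in P_X$.

The *label candidate* $(x,a)$ is approved by $B_x$ and by all $z_{e,a}$ with $x\in e$. The label candidate $(y,b)$ is approved by $B_y$ and by all $z_{e,a}$ with $y\in e$ and $\pi_e(a)=b$.

Set $k=4p+3$. The base candidates and any one candidate $(y,\pi_{xy}(a))$ connect all voters. So a connecting size-$k$ committee always exists.

**Completeness.** Elect the base candidates and the labels of a satisfying labeling. At each vertex, match its $\Delta$ edges bijectively to $T_X$ or $T_Y$, according to its side. For each edge $e=xy$ and each $i\le W$, there is a path through the following five voters:

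1. the matched voter of $T_X$;
2. the $i$th voter of $B_x$;
3. the link voter $z_{e,a}$, where $a$ is the label of $x$;
4. the $i$th voter of $B_y$;
5. the matched voter of $T_Y$.

These $F$ paths are edge-disjoint.

Let $\psi$ be any vector, with energy $\mathcal E$ and camp means $m_X,m_Y$. Each camp is a clique, so its total squared deviation from its mean is at most $\mathcal E/Z$. On one of the paths, the squared difference between the two ends is at most $4\mathcal E/F$. Hence $(m_X-m_Y)^2=O(\mathcal E/F)$.

Each of the other $n_0$ voters is adjacent to a camp voter. Therefore
$$\sum_v(\psi_v-m_X)^2=O(Z/F+n_0)\,\mathcal E=O(Z/F)\,\mathcal E.$$
Thus $\lambda=\Omega(F/Z)$, and also $h\ge\lambda/2=\Omega(F/Z)$.

**Soundness.** Suppose the formula is unsatisfiable, and let $|C|\le\beta k\le7\beta p$. Put $t=s^{-1/4}$. Call $x\in X$ *crowded* if more than $t$ of its labels are elected, and $y\in Y$ crowded if more than $t^2$ are.

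Let $S$ consist of $P_X$, the groups $B_x$ for uncrowded $x\in X$, and the link voters $z_{xy,a}$ for which $x$ is uncrowded and $(x,a)\in C$. Both $S$ and its complement contain a camp. The boundary has three parts.

- The edges from $T_X$ to groups of crowded vertices number at most $7\beta F/t$.
- The edges among the link voters and $o$ number at most $W$. Since a single constraint can always be satisfied, $s\ge1/|E|$, so $W\le sF$.
- Each $z_{xy,a}\in S$ with $(y,\pi_{xy}(a))\in C$ has $W$ edges to $B_y$.

In the last part, at most $(7\beta p/t^2)\Delta t=7\beta|E|/t$ link voters have $y$ crowded. At most $t^3s|E|$ have $y$ uncrowded. Otherwise, choosing a random elected label at each uncrowded vertex would satisfy more than $s|E|$ edges in expectation. Altogether,
$$|\partial S|\le16\beta s^{1/4}F.$$

**Conclusion.** Run the assumed algorithm and compute $S$ from its output. In the satisfiable case, either approximation guarantee gives $h=\Omega(F/(\beta Z))$, and so $|\partial S|=\Omega(F/\beta)$. The two cases are therefore distinguished whenever $\beta^2s^{1/4}$ is sufficiently small.

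Choose $r=\lceil(\log\nu)^{2/\delta}\rceil$. Then $n=\nu^{O(r)}$ is quasi-polynomial, and $\log\beta=o(r)$. Hence $\beta^2s^{1/4}\to0$, and the algorithm would decide 3SAT in quasi-polynomial time. ∎
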